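# Lower Bounds for Bandit Learning in Auctions with Side Information

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a bidder who repeatedly enters $m$ simultaneous second-price auctions. Their valuation depends on side information, and the vector of competing bids takes one of $K$ known values. Balcan et al. (2025) obtain $\tilde O(K\sqrt T)$ regret through a reduction to linear contextual bandits, whereas $O(\sqrt{KT})$ is possible if the competing bids are revealed. We show that the room for improvement depends on the bidder's receipt. If it lists the items won and the *total* payment, then $\Omega(K\sqrt T)$ regret is unavoidable. If it lists the price of *each* item won, then $\tilde O(K^{3/4}\sqrt T)$ regret is achievable. Our main result is that the full-feedback rate is out of reach even then: with polynomially many items, every algorithm suffers $2^{\Omega(\sqrt{\log K})}\sqrt{KT}$ regret. The hard instance forces the bidder to bid on Reed–Muller codewords, so that a receipt with many possible values says little more than a single bit would.

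## 1 Introduction

Buyers often assemble a bundle by bidding in several auctions at once. An advertiser bids on many keywords, and a retailer bids on many lots of stock. The worth of a bundle changes with *side information* such as the season, and the strength of the competition has to be learned. The buyer seldom sees the competing bids. They see a receipt, which tells them what they won and what it cost.

Balcan et al. (2025) model this problem as an application of their work on Stackelberg games with side information. The competition is one of $K$ known *types*, so expected utility is linear in the unknown type distribution. They pass the realized utility to a linear contextual bandit algorithm and obtain $O(K\sqrt T\log T)$ regret against stochastic types and $O(K^{2.5}\sqrt T\log T)$ against adversarial types. These rates are nearly optimal in $T$. But a type is an entire vector of competing bids, so $K$ can be very large, and a bidder who sees the types needs only $O(\sqrt{KT})$ regret. We ask how far the dependence on $K$ can be reduced.

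**Our contributions.** We first show that $\Omega(K\sqrt T)$ regret is necessary under *aggregate* feedback, where the bidder sees the bundle and the total payment (Section 3.1). Thus the first bound of Balcan et al. is optimal up to its logarithm, even among algorithms that see more than their utility.

We then turn to *itemized* feedback, where the bidder sees the price of each item won. Here there is a natural reason to expect $\tilde O(\sqrt{KT})$ regret. If a bid can produce $r$ different receipts, then the way it separates the types is determined by fewer than $r$ item–price pairs. A union bound over such bids should widen confidence intervals by about $\sqrt r$. Each round also informs us about $r$ probabilities instead of one, which should narrow them by the same factor.

Our main result is that this cancellation fails by more than any polylogarithmic factor. We introduce *masking codes*, show that every masking code gives a hard auction (Section 3.2), and construct small ones from low-degree polynomials (Section 3.3). Finally, we show that part of the cancellation is real: itemized feedback improves the rate by a factor of $K^{1/4}$, up to logarithms (Section 4).

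| Feedback | Items | Lower bound | Upper bound |
|---|---|---|---|
| Aggregate | $K$ | $\Omega(K\sqrt T)$, Theorem 3.1 | $O(K\sqrt T\log T)$, Balcan et al. |
| Itemized | $\le K^{3/2}$ | $2^{\Omega(\sqrt{\log K})}\sqrt{KT}$, Theorem 3.6 | $\tilde O(K^{3/4}\sqrt T)$, Theorem 4.2 |
| Itemized | $\le 2^K$ | $\Omega(K\sqrt T)$, Corollary 3.4 | $O(K\sqrt T\log T)$, Balcan et al. |

The table is for stochastic types and $T\ge K^6$. The first and last rows are tight up to $\log T$. We do not determine the exponent of $K$ in the middle row.

### 1.1 Related work

**Learning with finitely many types.** Harris et al. (2024) introduce Stackelberg games with side information. The reduction of Balcan et al. (2025) is related to that of Bernasconi et al. (2023), who treat problems without contexts. Personnat et al. (2025) prove a lower bound for Stackelberg games which is at most of order $\sqrt{KT}$ for one follower. It holds under full feedback, so it does not measure the cost of hiding the type.

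**Learning to bid.** Daskalakis & Syrgkanis (2016) and Dudík et al. (2017) study the computational complexity of learning in simultaneous second-price auctions when competing bids are observed. Weed et al. (2016) and Feng et al. (2018) study bidders who must learn their own values. Our bidder knows their valuation, and our lower bounds are information-theoretic.

**Linear and combinatorial bandits.** Aggregate and itemized feedback resemble bandit and semi-bandit feedback (Audibert et al., 2011), and Theorem 3.1 adapts the hypercube lower bound of Dani et al. (2007). Chen et al. (2016) allow non-linear semi-bandit rewards but assume independent outcomes, while our prices are correlated through the type. Jin (2026) obtains the exponent $3/4$ for linear bandits with adaptively chosen menus of polynomial size. Our menus can be exponentially large, and Theorem 3.1 shows that no linear bandit algorithm fed only utilities can attain our rate.

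**Coding theory.** Our main construction borrows three ideas. The first is decoding a polynomial along a random line, as in instance hiding, private information retrieval, and locally decodable codes (Beaver & Feigenbaum, 1990; Chor et al., 1998; Katz & Trevisan, 2000). The second is a signed measure with vanishing low-order marginals, in the spirit of dual polynomials for OR (Špalek, 2008; Bogdanov et al., 2016). The third is the use of codes with many disjoint recovery sets to save storage (Fazeli et al., 2015). We are not aware of an earlier use of these ideas in regret lower bounds for auctions.

## 2 Preliminaries

We write $[N]=\{1,\dots,N\}$, and $\tilde O$ hides powers of $\log(mKT)$. A *signed measure* on a finite set is a real function on it, and $\delta_a$ is the unit mass at $a$. The *image* of a signed measure under a map is obtained by summing over preimages.

An *auction* consists of $m$ items, distinct threshold vectors $\theta^{(1)},\dots,\theta^{(K)}\in[0,1]^m$, a context set $\mathcal Z$, and a valuation $v:\mathcal Z\times2^{[m]}\to\mathbb R$. All are known to the bidder, as is the horizon $T\geq 2$. In round $t$ the bidder sees $z_t\in\mathcal Z$ and submits $b_t\in[0,1]^m$. A type $f_t\in[K]$ is drawn independently from an unknown distribution $p$. The bidder wins $S_t=\{j:b_t[j]\ge\theta^{(f_t)}[j]\}$ and earns
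$$v(z_t,S_t)-\sum_{j\in S_t}\theta^{(f_t)}[j].$$
We require this utility to lie in $[-1,1]$ for every context, bid, and type. Let $\mathbf u(z,b)\in[-1,1]^K$ list the utilities of bid $b$ against the $K$ types.

**Definition 2.1 (Feedback).** Under *aggregate feedback* the bidder observes $S_t$ and the total payment. Under *itemized feedback* they observe $S_t$ and $\theta^{(f_t)}[j]$ for each $j\in S_t$.

**Definition 2.2 (Regret).** Let $\operatorname{gap}_p(z,b)=\max_{b'}\langle\mathbf u(z,b'),p\rangle-\langle\mathbf u(z,b),p\rangle$. The regret is $R(T)=\sum_{t=1}^T\operatorname{gap}_p(z_t,b_t)$.

This is the benchmark in the analysis of Balcan et al. (2025) for auctions with stochastic thresholds. If the types were revealed, best-responding to their empirical distribution would have expected gap at most $2\sqrt{K/t}$ after $t$ rounds, and hence $O(\sqrt{KT})$ regret.

In our lower bounds the contexts are i.i.d. and uniform. An adversary may choose to draw contexts or types i.i.d., and a benchmark chosen in hindsight can only increase expected regret. The lower bounds therefore apply to both settings of Balcan et al.

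All of our hard instances have prices of at least $1/2$ and valuations of the form
$$v(z,S)=\tfrac12|S|+\tfrac14\mathbb 1\{S\ne\emptyset\}+\tfrac14\beta(z,S),\qquad \beta(z,S)\in[0,1],\quad\beta(z,\emptyset)=0.\tag{1}$$
Such valuations are normalized, monotone, and subadditive. We call $\beta$ the *bonus*, and call the amount by which a price exceeds $1/2$ its *surcharge*. The utility equals the last two terms of (1) minus the surcharges paid. It lies in $[-1,1]$ as long as each type's surcharges sum to at most $5/4$.

## 3 Lower bounds

Each construction hides a vector of signs in the type distribution. A sensible bid guesses $n$ of the signs at once and loses utility for each wrong guess, yet reveals little about any one of them. The bonus makes more informative bids too expensive. All proofs are in Appendix A.

### 3.1 Aggregate feedback

Group $K$ items into pairs, and pay the bonus for winning exactly one item from each pair. Each type puts a surcharge on a different item. A bidder who secures one item per pair learns only whether the surcharged item was among them. They can learn more by shading a bid, since losing that item identifies the type. This costs $\Omega(1/K)$ per shaded item per round, which is too much over a long horizon.

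**Theorem 3.1.** *For every even $K\ge4$ there is an auction with $K$ types, $K$ items, and one context with the following property. For every $T\ge K^4$ and every algorithm with aggregate feedback, some type distribution gives $\mathbb E[R(T)]\ge K\sqrt T/512$.*

Aggregate feedback determines the realized utility. So Theorem 3.1 covers the reduction of Balcan et al., whichever bandit algorithm it is instantiated with.

### 3.2 Itemized feedback and masking codes

An itemized receipt defeats the previous construction, because it names the surcharged item. We therefore make the bidder *encode* their guess $s\in\{\pm1\}^n$. Items are pairs $(x,\alpha)$ of a position and a symbol, and guessing $s$ means bidding on the graph of a codeword $F_s$. If a type leaves the set $Y$ of items cheap, the bidder wins at the positions
$$\operatorname{hit}_s(Y)=\{x:(x,F_s(x))\in Y\}.$$
The $i$-th hidden sign perturbs the type distribution by a signed measure $\nu_i$. We want its visible effect to be proportional to $s_i$, and we want the effects of all $n$ signs to fall mostly on the same receipts.

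**Definition 3.2 (Masking code).** An *$n$-bit masking code* consists of finite sets $X$ and $\Sigma$, codewords $F_s:X\to\Sigma$ for $s\in\{\pm1\}^n$, and, for each $i\in[n]$, signed measures $\nu_i$ on subsets of $X\times\Sigma$ and $\psi_i$ on subsets of $X$, such that:

1. for all $i$ and $s$, the image of $\nu_i$ under $\operatorname{hit}_s$ is $s_i\psi_i$;
2. for all $i$, $\sum_A\psi_i(A)=0$ and $\psi_i(\emptyset)\ge1/2$;
3. $\sum_A\max_i|\psi_i(A)|\le4$.

The code has *size at most $P$* if the supports of the $\psi_i$ together contain at most $P$ sets, and there is a positive integer $N$ such that every $N\nu_i$ is integer-valued with $\|N\nu_i\|_1\le P$.

Using one type for each set in the support of each $\nu_i$ would spend up to $nP$ types on only $n$ signs. Side information lets us avoid this waste. We run $P^2$ copies of the code, one for each point of the plane $\mathbb F_P^2$, and the context selects the copy. The copies share types through the lines of the plane, so that $O(nP^2)$ types hide $nP^2$ signs.

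**Theorem 3.3.** *Let $P$ be prime, and suppose there is an $n$-bit masking code of size at most $P$. Then there is an auction with at most $5nP^2$ types and $|X||\Sigma|P^2+2$ items with the following property. For every $T\ge(nP^2)^6$ and every algorithm with itemized feedback, some type distribution gives $\mathbb E[R(T)]\ge nP\sqrt T/1280$.*

With $K=5nP^2$, this bound is $\Omega(\sqrt{nKT})$. The simplest masking code writes all of $s$ in a single symbol, and needs exponentially many items.

**Corollary 3.4.** *For $K\ge20$ and $T\ge K^6$, the minimax regret under itemized feedback with at most $K$ types and at most $2^K$ items is $\Omega(K\sqrt T)$.*

### 3.3 Masking codes from low-degree polynomials

Let $F_s$ be a polynomial of degree $d$ which stores $s_i$ at a point $x_i$. On a random line through $x_i$, a single point says almost nothing about $i$, but two points give away the line. We must therefore show the bidder at most one point almost all of the time, although decoding $s_i$ takes $d+1$ points.

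To do so, a type guesses the restriction of $F_s$ to the line and leaves a subset of the guess's graph cheap. We weight these subsets by a signed measure that vanishes when restricted to any $d$ points. A wrong guess agrees with $F_s$ in at most $d$ points, so it cancels exactly. The measure can be chosen with nearly all of its weight on the empty set and on singletons, so the correct guess rarely exposes the line.

**Theorem 3.5.** *For every $d\ge2$ there is a $2^d$-bit masking code of size at most $2^{20d^2}$, with $|X||\Sigma|\le2^{20d^2}$.*

Combining Theorems 3.3 and 3.5 gives our main result. We have not optimized its constants.

**Theorem 3.6.** *For all sufficiently large $K$ there is an auction with at most $K$ types, at most $K^{3/2}$ items, and monotone subadditive valuations with the following property. For every $T\ge K^6$ and every algorithm with itemized feedback, some type distribution gives*
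$$\mathbb E[R(T)]\ \ge\ 10^{-4}\cdot2^{\sqrt{\log_2K}/14}\cdot\sqrt{KT}.$$

Taking $T=K^6$ shows that no algorithm has regret $\sqrt{KT}\cdot\operatorname{polylog}(mKT)$.

## 4 Better rates under itemized feedback

We now show that itemized feedback does allow a polynomial improvement. A bid $b$ partitions $[K]$ into *cells* of types that produce the same receipt. Call this partition $\mathcal C_b$. The vector $\mathbf u(z,b)$ is constant on each cell.

A *price set* is a non-empty set of the form $\{f:\theta^{(f)}[j]=\pi\}$. There are at most $mK$ price sets. Two types share a cell of $\mathcal C_b$ exactly when they belong to the same price sets among those with $\pi\le b[j]$.

Let $h=\lceil\sqrt{K\log(3mK)}\,\rceil$. Call a set of types *simple* if it has fewer than $h$ elements, or is an intersection of at most $K/h$ price sets and complements of price sets. The family $\mathcal G$ of simple sets satisfies
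$$|\mathcal G|\le(K+1)^h+(2mK+1)^{K/h}.\tag{2}$$
So a union bound over simple sets costs $\tilde O(\sqrt K)$ in the exponent, compared with $K$ for all sets. The next lemma says that it controls every bid.

**Lemma 4.1.** *Let $\|\cdot\|$ be a norm on $\mathbb R^K$, and suppose $e\in\mathbb R^K$ satisfies $|\langle\mathbf 1_G,e\rangle|\le\|\mathbf 1_G\|$ for all $G\in\mathcal G$. Then $|\langle\mathbf u(z,b),e\rangle|\le3\sum_{c\in\mathcal C_b}\|\mathbf 1_c\|$ for all $z$ and $b$.*

Algorithm 1 combines this lemma with weighted least squares over cells and the level structure of Auer (2002) and Chu et al. (2011). Rounding each coordinate of a bid down to $0$ or to a possible price changes nothing, so we use the finite set $\mathcal B$ of rounded bids. Ties are broken by a fixed rule.

> **Algorithm 1: Elimination with itemized feedback**
>
> Set $\Lambda=\log(3K|\mathcal G|T^3)$, $n_0=\lceil4K\Lambda\rceil$, and $L=\lceil\log_2T\rceil$. Stop whenever $T$ rounds have elapsed.
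>
> 1. Bid $1$ on every item for $n_0$ rounds, which reveals the types. Let $w_f$ be $1/K$ plus the empirical frequency of $f$. Write $w(c)=\sum_{f\in c}w_f$ and $M_b=\sum_{c\in\mathcal C_b}\mathbf 1_c\mathbf 1_c^\top/w(c)$.
> 2. For each level $k\in[L]$, bid $1$ on every item for $n_0$ further rounds, and put these rounds in $\Psi_k$. With $c_t$ the cell observed in round $t$, maintain
> $$V_k=\sum_{t\in\Psi_k}M_{b_t},\qquad\hat p_k=V_k^{-1}\sum_{t\in\Psi_k}\frac{\mathbf 1_{c_t}}{w(c_t)},\qquad\operatorname{wid}_k(b)=13\sqrt{\Lambda\operatorname{tr}(V_k^{-1}M_b)}.$$
> 3. In each remaining round $t$, set $\mathcal B_1=\mathcal B$. For $k=1,\dots,L$:
>    - If some $b\in\mathcal B_k$ has $\operatorname{wid}_k(b)>2^{-k}$, submit it, add $t$ to $\Psi_k$, and end the round.
>    - Otherwise let $\mathcal B_{k+1}$ contain the bids in $\mathcal B_k$ for which $\langle\mathbf u(z_t,b),\hat p_k\rangle$ is within $2\cdot2^{-k}$ of its maximum over $\mathcal B_k$.
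>
>    If no bid has been submitted, submit one from $\mathcal B_{L+1}$.

**Theorem 4.2.** *For every auction, every type distribution, and every context sequence fixed in advance, Algorithm 1 has $\mathbb E[R(T)]=O\big(K^{3/4}\log^{1/4}(3mK)\,\sqrt T\,\log^{3/2}T\big)$.*

On the auction of Theorem 3.1, Algorithm 1 therefore beats every algorithm that uses only utilities by a factor of $K^{1/4}$, up to logarithms. Corollary 3.4 shows that the power of $\log m$ in Theorem 4.2 cannot be lowered. Like the algorithms of Balcan et al., ours takes exponential time in the worst case.

## 5 Conclusion

The rate $\tilde O(K\sqrt T)$ for bidding with side information is optimal when the bidder sees only the bundle and the total payment. It improves polynomially when prices are itemized, but remains more than polylogarithmically above the full-feedback rate.

The main question left open is the exponent of $K$ under itemized feedback with polynomially many items, which lies between $1/2$ and $3/4$. By Theorem 3.3, masking codes with size and $|X||\Sigma|$ polynomial in $n$ would push it above $1/2$. Our code has size $n^{O(d)}$ when decoding takes $d+1$ queries. A direct improvement thus seems to need constant-query locally decodable codes of polynomial length, and even recent constructions are much longer (arXiv:2612.15483). It would also be interesting to extend Theorem 4.2 to adversarial types, and to learn whether Theorem 3.6 holds for submodular valuations or without side information.

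## A Appendix for Section 3: Lower bounds

We use a version of Assouad's method (see Yu, 1997) in which extra information can be bought with regret. Fix an auction with a finite context set $\mathcal Z$ and i.i.d. uniform contexts. Let $p_\sigma$ be type distributions indexed by $\sigma\in\{\pm1\}^{\mathcal Z\times[n]}$, and let $D=n|\mathcal Z|$.

Write $\operatorname{gap}_\sigma$ for $\operatorname{gap}_{p_\sigma}$, and write $\sigma^e$ for $\sigma$ with coordinate $e$ flipped. Let $\operatorname{kl}_{\sigma,e}(b)$ be the KL divergence between the laws of the feedback to bid $b$ under $p_\sigma$ and $p_{\sigma^e}$. We will bound it using $\mathrm{KL}(\pi\|\pi')\le\sum_a(\pi(a)-\pi'(a))^2/\pi'(a)$.

**Lemma A.1.** *Suppose each pair $(z,b)$ has a label $s(z,b)\in\{\pm1\}^n$, and there are $\gamma,\kappa,\lambda>0$ such that, for all $\sigma,z,b$,*
$$\operatorname{gap}_\sigma(z,b)\ge\gamma\,|\{i:s_i(z,b)\ne\sigma_{z,i}\}|,\tag{3}$$
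$$\sum_e\operatorname{kl}_{\sigma,e}(b)\le\kappa+\lambda\operatorname{gap}_\sigma(z,b).\tag{4}$$
*If $\kappa T\le D/8$, then every algorithm has $\mathbb E[R(T)]\ge\min\{\gamma nT/4,\ D/(8\lambda)\}$ under some $p_\sigma$.*

*Proof.* Let $\bar R$ be the expected regret averaged over uniform $\sigma$. We may assume $\bar R\le D/(8\lambda)$. Let $\mathbb P_\sigma$ be the law of the transcript, including the algorithm's random seed. By the chain rule and (4), the average of $\mathrm{KL}(\mathbb P_\sigma\|\mathbb P_{\sigma^e})$ over $\sigma$ and $e$ is at most $(\kappa T+\lambda\bar R)/D\le1/4$. By the Pinsker and Jensen inequalities, the average total variation distance is at most $1/2$.

Fix $t$ and $e=(z,i)$. Let $\hat\sigma_e$ be the $i$-th coordinate of the label of the bid that the algorithm would submit in round $t$ if $z_t=z$. It is a function of the seed and the first $t-1$ rounds, so
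$$\mathbb P_\sigma(\hat\sigma_e\ne\sigma_e)+\mathbb P_{\sigma^e}(\hat\sigma_e\ne-\sigma_e)\ge1-\mathrm{TV}(\mathbb P_\sigma,\mathbb P_{\sigma^e}).$$
Averaged over $\sigma$ and $e$, the error probability is therefore at least $1/4$. Since $z_t$ is uniform and independent of the past, (3) shows that round $t$ contributes at least $\gamma n/4$ to $\bar R$. ∎

### A.1 Appendix for Section 3.1: Aggregate feedback

*Proof of Theorem 3.1.* Let $n=K/2$, and index both items and types by $[n]\times\{\pm1\}$. Type $f$ prices item $f$ at $5/8$ and all other items at $1/2$. A *transversal* is a set $J_s=\{(i,s_i):i\in[n]\}$. Use (1) with bonus $1$ on transversals and $0$ elsewhere. Let
$$\varepsilon=\frac K{16\sqrt T}\le\frac12,\qquad p_\sigma(i,\tau)=\frac{1-\varepsilon\tau\sigma_i}K\ge\frac1{2K}.$$

Given a bid $b$, let $H=\{j:b[j]\ge5/8\}$, $M=\{j:1/2\le b[j]<5/8\}$, and $J=H\cup M$. The bidder wins $J\setminus\{f\}$ if $f\in M$, and wins $J$ otherwise. They pay a surcharge exactly when $f\in H$.

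*Gaps.* If $J=J_s$, give the bid the label $s$. Since $n\ge2$, the bundle is never empty, and the expected utility is
$$\tfrac12-\tfrac14p_\sigma(M)-\tfrac18p_\sigma(H)=\tfrac12-\tfrac18p_\sigma(J_s)-\tfrac18p_\sigma(M).$$
The bid with $H=J_\sigma$ and $M=\emptyset$ earns at least $7/16$. Comparing with it gives
$$\operatorname{gap}_\sigma(b)\ge\max\Big\{\frac\varepsilon{4K}|\{i:s_i\ne\sigma_i\}|,\ \frac{|M|}{16K}\Big\}.\tag{5}$$

If $J$ is not a transversal, the bonus is earned only when deleting $f$ turns $J$ into one. All such $f$ belong to one pair, which has probability $2/K$. The expected utility is then at most $\frac14+\frac1{2K}\le\frac38$. So the gap is at least $1/16$, and (5) holds with any label.

*Information.* Aggregate feedback partitions the types into at most $|M|+2$ classes: the singletons in $M$, the set $H$, and the complement of $J$. Flipping $\sigma_i$ changes the probability of a class $c$ by $2\varepsilon/K$ for at most $|c|$ values of $i$, and otherwise leaves it unchanged. That probability is always at least $|c|/(2K)$. Hence
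$$\sum_i\operatorname{kl}_{\sigma,i}(b)\le\frac{8\varepsilon^2}K(|M|+2)\le\frac{16\varepsilon^2}K+128\varepsilon^2\operatorname{gap}_\sigma(b).$$

Apply Lemma A.1 with $D=n$, $\gamma=\varepsilon/(4K)$, $\kappa=16\varepsilon^2/K$, and $\lambda=128\varepsilon^2$. Here $\kappa T=D/8$, and the resulting bound is $\min\{K\sqrt T/512,\ T/(8K)\}$. The first term is the smaller one when $T\ge K^4$. ∎

### A.2 Appendix for Section 3.2: Itemized feedback and masking codes

*Proof of Theorem 3.3.* We first record three consequences of Definition 3.2.

- Distinct messages have distinct codewords, by properties 1 and 2.
- The probability distribution $\mu$ proportional to $\max_i|\psi_i|$ has at most $P$ atoms, and $|\psi_i|\le4\mu$ for every $i$.
- Each $N\nu_i$ has total mass zero. Listing its positive and negative parts with multiplicity, and padding both lists equally with empty sets, we can write
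$$N\nu_i=\sum_{\tau\in\{\pm1\}}\sum_{a\in\mathbb F_P}\tau\,\delta_{Y(i,\tau,a)}.\tag{6}$$

*Step 1: Types.* Let $\mathcal Z=\mathbb F_P^2$, and let $\mathcal L$ be the set of $P^2$ non-vertical lines in this plane. The types and their base probabilities $p_0$ are:

- two *checkers*, each with probability $2/5$;
- a *padding type* for each $A$ in the support of $\mu$, with probability $\mu(A)/10$;
- a *signal type* $(i,\tau,o)$ for each $i\in[n]$, $\tau\in\{\pm1\}$, and $o\in\mathcal Z\cup\mathcal L$, with probability $1/(40nP^2)$.

There are at most $2+P+4nP^2\le5nP^2$ types. Types that receive the same threshold vector below can be merged without changing the problem.

For a context $z$ and a slope $a\in\mathbb F_P$, let $\ell$ be the line through $z$ with slope $a$, and define the *block*
$$B_z(i,\tau,a)=\{(i,\tau,\ell)\}\cup\{(i,\tau,z'):z'\in\ell\setminus\{z\}\}.$$
For fixed $z$ the blocks are disjoint, because distinct lines through $z$ meet only at $z$. For a signal type $f$, let $Y_z(f)=Y(i,\tau,a)$ if $f\in B_z(i,\tau,a)$, and let $Y_z(f)=\emptyset$ if $f$ is in none of these blocks. For the padding type $A$, let $Y_z(A)=A\times\Sigma$.

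*Step 2: Items.* There is an *ordinary* item $(z,x,\alpha)$ for each element of $\mathcal Z\times X\times\Sigma$, and there are two *markers* $*_1,*_2$. Each type makes each item either cheap or expensive. Cheap items cost $1/2$, expensive ordinary items cost $1/2+1/(4m)$, and expensive markers cost $1$. Each type's surcharges thus sum to at most $5/4$.

Marker $*_k$ is cheap only for checker $k$. All ordinary items are cheap for checker 1 and expensive for checker 2. For any other type $f$, the item $(z,x,\alpha)$ is cheap exactly when $(x,\alpha)\in Y_z(f)$.

*Step 3: Valuation.* Call the bid on an item *low* if it is below $1/2$, *high* if it is at least the item's expensive price, and *medium* otherwise. Let $J(z,s)=\{(z,x,F_s(x)):x\in X\}$. In context $z$, a bid vector is *regular with label $s$* if it is medium on $J(z,s)\cup\{*_1,*_2\}$ and low elsewhere. All other bid vectors are *irregular* and receive an arbitrary fixed label.

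A regular bid wins $\{*_1\}\cup J(z,s)$ against checker 1 and $\{*_2\}$ against checker 2. Against any other type $f$, it wins the items of $J(z,s)$ at the positions $A=\operatorname{hit}_s(Y_z(f))$, each at price $1/2$. We identify this receipt with $A$. Let $\pi_0^{z,s}(A)\le1/5$ be its probability under $p_0$. Use (1) with
$$\beta\big(z,\{*_1\}\cup J(z,s)\big)=\tfrac12+\tfrac52\pi_0^{z,s}(\emptyset),\qquad\beta(z,\{*_2\})=1,$$
and $\beta=0$ otherwise. The auction does not depend on $T$.

*Step 4: Hidden signs.* For $\sigma\in\{\pm1\}^{\mathcal Z\times[n]}$, define
$$\xi_\sigma(i,\tau,z)=\tau\sigma_{z,i},\qquad\xi_\sigma(i,\tau,\ell)=-\tau\sum_{z\in\ell}\sigma_{z,i},$$
and let $\xi_\sigma=0$ on checkers and padding types. Set
$$\varepsilon=\frac P{80\sqrt T},\qquad p_\sigma=p_0+\frac\varepsilon N\xi_\sigma.$$
The function $\xi_\sigma$ is odd in $\tau$, so it sums to zero. Also $|\xi_\sigma|\le P$, and $\varepsilon\le1/(80nP^3)$ by the assumption on $T$. Hence $p_\sigma$ is a distribution which gives every signal type probability at least $1/(80nP^2)$.

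*Step 5: Regular bids.* Fix $z$ and a regular bid with label $s$. Summing $\xi_\sigma$ over the block $B_z(i,\tau,a)$ gives $-\tau\sigma_{z,i}$. The signal types outside the blocks all produce the receipt $\emptyset$. They form a set that is symmetric in $\tau$, so their $\xi_\sigma$-values sum to zero. By (6) and property 1, the probability of receipt $A$ under $p_\sigma$ is therefore
$$\pi_\sigma^{z,s}(A)=\pi_0^{z,s}(A)-\varepsilon\sum_{i=1}^n\sigma_{z,i}\,s_i\,\psi_i(A).\tag{7}$$
The bid pays no surcharge, so its expected utility is
$$\tfrac14\big(1-\pi_\sigma^{z,s}(\emptyset)\big)+\tfrac14\cdot\tfrac25\big(\tfrac32+\tfrac52\pi_0^{z,s}(\emptyset)\big)=\tfrac25+\tfrac\varepsilon4\sum_i\sigma_{z,i}\,s_i\,\psi_i(\emptyset).$$
The choice $s_i=\sigma_{z,i}$ earns at least $2/5$. Comparing with it and using $\psi_i(\emptyset)\ge1/2$ gives (3) with $\gamma=\varepsilon/4$.

By (7), flipping $\sigma_{z',i}$ with $z'\ne z$ does not affect the feedback. The padding type $A$ produces the receipt $A$, so $\pi_\sigma^{z,s}(A)\ge\mu(A)/10$ for every $\sigma$. Hence
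$$\sum_e\operatorname{kl}_{\sigma,e}(b)\le\sum_{i=1}^n\sum_{A:\mu(A)>0}\frac{(2\varepsilon\psi_i(A))^2}{\mu(A)/10}\le640n\varepsilon^2=:\kappa.$$
With $D=nP^2$, we have $\kappa T=D/10$.

*Step 6: Irregular bids.* A bid that is high on a marker pays a surcharge of $1/2$ with probability at least $3/5$. It earns at most $\frac12-\frac3{10}=\frac15$.

If neither marker is high, then $*_k$ can be won only against checker $k$, so a bonus can be earned only against a checker.

- A bonus against checker 1 requires that $*_1$ be medium and that the non-low ordinary items form some $J(z,s)$.
- A bonus against checker 2 requires that $*_2$ be medium and that no ordinary item be high.

A bid that meets both requirements is regular. So an irregular bid with no high marker earns at most $\frac14+\frac14\cdot\frac25=\frac7{20}$. In all cases an irregular bid has gap at least $1/20\ge\gamma n$, which gives (3).

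Flipping one sign changes the probabilities of $2(P+1)\le3P$ signal types, each by at most $2\varepsilon$. The feedback is a function of the type, so the data-processing inequality gives
$$\sum_e\operatorname{kl}_{\sigma,e}(b)\le D\cdot3P\cdot4\varepsilon^2\cdot80nP^2=\frac1{20}\cdot\frac{3DnP^5}T.$$
Thus (4) holds for all bids with $\lambda=3DnP^5/T$.

Lemma A.1 now gives regret at least $\min\{nP\sqrt T/1280,\ T/(24nP^5)\}$. The first term is the smaller one, since $\sqrt T\ge n^3P^6$. ∎

*Proof of Corollary 3.4.* Let $X=\{x\}$, $\Sigma=\{\pm1\}^n$, and $F_s(x)=s$. Put $Y_i^\pm=\{(x,\alpha):\alpha_i=\pm1\}$, and let
$$\nu_i=\delta_{Y_i^-}-\delta_{Y_i^+},\qquad\psi_i=\delta_\emptyset-\delta_X.$$
This is a masking code of size at most $2$. Apply Theorem 3.3 with $P=2$ and $n=\lfloor K/20\rfloor$. The auction has $2^{n+2}+2\le2^K$ items. ∎

### A.3 Appendix for Section 3.3: Masking codes from low-degree polynomials

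Fix $d\ge2$, and let $n=2^d$, $q=16^d$, and $r=q-1$.

**Lemma A.2.** *There is a signed measure on subsets of $\mathbb F_q^*$ of the form*
$$\phi=\delta_\emptyset-\frac1r\sum_{y\in\mathbb F_q^*}\delta_{\{y\}}+\rho,\qquad\|\rho\|_1\le\frac1n,$$
*whose image under $A\mapsto A\cap B$ is zero whenever $|B|\le d$. Its support has at most $q^{d+1}$ elements, and $N_1\phi$ is integer-valued for some positive integer $N_1\le q^{2d+1}$.*

*Proof.* Let $k=\lfloor q/d\rfloor\ge q/(2d)$. For each $a\in[d]$, fix $W_a\subseteq\mathbb F_q$ of size $ak$. Let $\omega_a$ be the law of $\{y\in\mathbb F_q^*:g(y)\in W_a\}$, where $g$ is a uniformly random polynomial over $\mathbb F_q$ of degree less than $d$. Any $d$ values of $g$ are independent and uniform. So this random set contains a given set of size $j\le d$ with probability $(ak/q)^j$. Define
$$\eta=\frac qk\sum_{a=1}^d\frac{(-1)^{a-1}}a\binom da\,\omega_a.$$
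For $B\subseteq\mathbb F_q^*$ with $|B|=j\in[d]$,
$$\sum_{A\supseteq B}\eta(A)=\Big(\frac kq\Big)^{j-1}\sum_{a=1}^d(-1)^{a-1}\binom da a^{j-1}=\mathbb 1\{j=1\},$$
because the $d$-th finite difference of a polynomial of degree less than $d$ vanishes.

Let $\rho=\frac1r\big(\eta-(\sum_A\eta(A))\,\delta_\emptyset\big)$. Then $\sum_{A\supseteq B}\phi(A)=0$ for every $B$ with $0\le|B|\le d$. For $C\subseteq B$, inclusion–exclusion gives
$$\sum_{A:\,A\cap B=C}\phi(A)=\sum_{C\subseteq B'\subseteq B}(-1)^{|B'\setminus C|}\sum_{A\supseteq B'}\phi(A)=0.$$

Next, $\|\eta\|_1\le2d\cdot2^d$, so $\|\rho\|_1\le4d\cdot2^d/(16^d-1)\le2^{-d}$. The support of $\phi$ has at most $1+r+dq^d\le q^{d+1}$ elements. Finally, $N_1=r\,k\,d!\,q^{d-1}\le q^{2d+1}$ clears all denominators. ∎

*Proof of Theorem 3.5.* Let $X=\mathbb F_q^d$ and $\Sigma=\mathbb F_q$, and list the points of $\{0,1\}^d$ as $x_1,\dots,x_n$. Define $\chi:\mathbb F_q\to\mathbb Z$ by $\chi(0)=1$, $\chi(1)=-1$, and $\chi=0$ elsewhere. Let $F_s$ be the multilinear polynomial with $\chi(F_s(x_i))=s_i$ for all $i$. It has total degree at most $d$.

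Below, $w$ is uniform on $\mathbb F_q^d\setminus\{0\}$, and $Q$ ranges over univariate polynomials over $\mathbb F_q$ of degree at most $d$. Define
$$\nu_i=\mathbb E_w\sum_Q\chi(Q(0))\sum_{A\subseteq\mathbb F_q^*}\phi(A)\,\delta_{\{(x_i+yw,\ Q(y))\,:\,y\in A\}},$$
$$\psi_i=\mathbb E_w\sum_{A\subseteq\mathbb F_q^*}\phi(A)\,\delta_{\{x_i+yw\,:\,y\in A\}}.$$

*Property 1.* Fix $s$, $i$, and $w$, and let $Q^*(y)=F_s(x_i+yw)$. For each $Q$, let $B_Q=\{y\in\mathbb F_q^*:Q(y)=Q^*(y)\}$. The map $\operatorname{hit}_s$ sends the set indexed by $(Q,A)$ to $\{x_i+yw:y\in A\cap B_Q\}$.

If $Q\ne Q^*$, then $|B_Q|\le d$, so the terms with this $Q$ cancel by Lemma A.2. If $Q=Q^*$, then $B_Q=\mathbb F_q^*$ and $\chi(Q(0))=s_i$. Averaging over $w$ shows that the image of $\nu_i$ is $s_i\psi_i$.

*Properties 2 and 3.* For each $y\ne0$, the point $x_i+yw$ is uniform on $X\setminus\{x_i\}$. Hence
$$\psi_i=\delta_\emptyset-\frac1{q^d-1}\sum_{x\ne x_i}\delta_{\{x\}}+\rho_i,\qquad\|\rho_i\|_1\le\frac1n.$$
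Its total mass equals that of $\phi$, which is zero, and $\psi_i(\emptyset)\ge1-1/n\ge1/2$. Moreover,
$$\sum_A\max_i|\psi_i(A)|\le1+\frac{q^d}{q^d-1}+\sum_i\|\rho_i\|_1\le4.$$

*Size.* Let $N=(q^d-1)N_1\le q^{3d+1}$, so that each $N\nu_i$ is integer-valued. There are $2q^d$ polynomials with $\chi(Q(0))\ne0$, and $\|\phi\|_1\le3$. So $\|N\nu_i\|_1\le6q^{4d+1}$. The supports of the $\psi_i$ contain at most $nq^{2d+1}$ sets in total, and $|X||\Sigma|=q^{d+1}$. All three quantities are at most $q^{5d}=2^{20d^2}$. ∎

*Proof of Theorem 3.6.* Let $d=\lfloor\sqrt{\log_2K}/7\rfloor$ and $n=2^d$, with $K$ large enough that $d\ge2$. By Bertrand's postulate there is a prime $P$ with
$$\tfrac12\sqrt{K/(5n)}\le P\le\sqrt{K/(5n)}.$$
Since $K\ge2^{49d^2}\ge20n\cdot2^{40d^2}$, we have $P\ge2^{20d^2}$. Theorems 3.3 and 3.5 give an auction with at most $5nP^2\le K$ types and at most $P^3+2\le K^{3/2}$ items. For $T\ge K^6$, the regret is at least
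$$\frac{nP\sqrt T}{1280}\ge\frac{\sqrt{nKT}}{2560\sqrt5}\ge\frac{2^{\sqrt{\log_2K}/14}\sqrt{KT}}{2560\sqrt{10}},$$
and $2560\sqrt{10}<10^4$. ∎

## B Appendix for Section 4: Better rates under itemized feedback

*Proof of Lemma 4.1.* Start with the partition $\{[K]\}$. Whenever a part contains two cells of $\mathcal C_b$ of size at least $h$, split it by a price set with $\pi\le b[j]$ that separates them. Every part remains a union of cells. Each new part has at least $h$ fewer elements than its parent, so it results from at most $K/h$ splits and is simple.

At the end, each part $G$ contains at most one cell of size at least $h$. Let $u_c$ be the value of $\mathbf u(z,b)$ on cell $c$. Let $u_G$ be its value on the large cell of $G$, or $0$ if there is none. Writing $G(c)$ for the part that contains $c$,
$$\mathbf u(z,b)=\sum_Gu_G\mathbf 1_G+\sum_{c\in\mathcal C_b:\,|c|<h}(u_c-u_{G(c)})\mathbf 1_c.$$
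Every set on the right is simple, so
$$|\langle\mathbf u(z,b),e\rangle|\le\sum_G\|\mathbf 1_G\|+2\sum_c\|\mathbf 1_c\|.$$
The triangle inequality gives $\sum_G\|\mathbf 1_G\|\le\sum_c\|\mathbf 1_c\|$. ∎

*Proof of Theorem 4.2.* If $T\le K$, then $R(T)\le2T\le2\sqrt{KT}$. Assume $T>K$. By (2), $\Lambda=O(\sqrt{K\log(3mK)}\log T)$.

*Weights.* We have $w_f\ge1/K$ and $\sum_fw_f=2$. If $p_f\le2/K$, then $p_f\le2w_f$. Otherwise, the multiplicative Chernoff bound shows that $p_f\le2w_f$ fails with probability at most $e^{-n_0p_f/8}\le e^{-\Lambda}$. So $p\le2w$ coordinatewise, except with probability $Ke^{-\Lambda}$.

Let $W=\operatorname{diag}(w)$. Cauchy–Schwarz within each cell gives $M_b\preceq W^{-1}$, with equality for the all-ones bid. Throughout step 3 of the algorithm, therefore,
$$M_b\preceq W^{-1},\qquad n_0W^{-1}\preceq V_k\preceq TW^{-1}.\tag{8}$$

*Independence.* Draw a table of i.i.d. types $f_{t,k}\sim p$ for $t\in[T]$ and $0\le k\le L+1$. Let round $t$ use column $0$ if it belongs to step 1, column $k$ if it joins $\Psi_k$, and column $L+1$ otherwise. The column is chosen before the type is seen, so this generates the correct process.

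We claim that $\Psi_k$ and the bids in those rounds are functions of columns $0,\dots,k-1$. By induction on $k$, these columns determine all data at lower levels. Since the contexts are fixed, they also determine which rounds reach level $k$, and with which sets $\mathcal B_k$. The decision to stop at level $k$ and the bid submitted there depend in addition only on $V_k$. This matrix depends on the earlier bids in $\Psi_k$, but not on their outcomes. Induction on $t$ proves the claim.

*Concentration.* Fix a level $k$ and a round of step 3. Condition on columns $0,\dots,k-1$, with $p\le2w$. Write $V=V_k$ and $\|x\|^2=x^\top V^{-1}x$. For fixed $x$, the variables
$$Z_t=\frac{x^\top V^{-1}\mathbf 1_{c_t}}{w(c_t)},\qquad t\in\Psi_k,$$
are independent and sum to $\langle x,\hat p_k\rangle$. Since $\mathbb E[\mathbf 1_{c_t}/w(c_t)]=M_{b_t}p$, their means sum to $\langle x,p\rangle$. Since $p\le2w$,
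$$\sum_t\mathbb E[Z_t^2]\le2\sum_tx^\top V^{-1}M_{b_t}V^{-1}x=2\|x\|^2.$$
By (8), $\|\mathbf 1_c\|^2\le w(c)/n_0$. Hence $|Z_t|\le\|x\|\sqrt{K/n_0}\le\|x\|/(2\sqrt\Lambda)$. Bernstein's inequality gives
$$|\langle x,\hat p_k-p\rangle|\le2\sqrt\Lambda\,\|x\|+\tfrac23\sqrt\Lambda\,\|x\|\le3\sqrt\Lambda\,\|x\|,$$
except with probability $2e^{-\Lambda}$.

Take a union bound over $x=\mathbf 1_G$ for $G\in\mathcal G$, over levels, and over rounds. Including the weights, the total failure probability is at most $(K+2|\mathcal G|LT)e^{-\Lambda}\le1/T$. Failure contributes at most $2$ to the expected regret.

Outside the failure event, Lemma 4.1 and Cauchy–Schwarz give, for all $z$ and $b$,
$$|\langle\mathbf u(z,b),\hat p_k-p\rangle|\le9\sqrt\Lambda\sum_{c\in\mathcal C_b}\|\mathbf 1_c\|\le9\sqrt{2\Lambda\operatorname{tr}(V_k^{-1}M_b)}\le\operatorname{wid}_k(b).$$

*Regret.* Elimination at level $k$ occurs only when all estimates on $\mathcal B_k$ are accurate to within $2^{-k}$. So an optimal bid always survives, and every bid in $\mathcal B_k$ has gap at most $8\cdot2^{-k}$. For $k=1$ this holds because gaps are at most $2$. Thus a round that joins $\Psi_k$ in step 3 has gap at most $8\operatorname{wid}_k(b_t)$, and a round that joins no level has gap at most $4/T$.

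By (8), the eigenvalues of $V_k^{-1}M_b$ lie in $[0,1]$, where $y\le2\log(1+y)$. Hence
$$\operatorname{tr}(V_k^{-1}M_b)\le2\log\frac{\det(V_k+M_b)}{\det V_k}.$$
Over the rounds that join $\Psi_k$ in step 3, the right side telescopes to at most $2K\log T$, again by (8). Steps 1 and 2 cost at most $2\min\{T,(L+1)n_0\}\le2\sqrt{(L+1)n_0T}$. Applying Cauchy–Schwarz over all rounds of step 3,
$$\mathbb E[R(T)]\le2\sqrt{(L+1)n_0T}+104\sqrt{2\Lambda KLT\log T}+6=O\big(\sqrt{K\Lambda T}\log T\big).$$
Substituting the bound on $\Lambda$ proves the theorem. ∎
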